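# Approximate superactivation of Gel'fand-Pinsker channels with classical input, classical output and a quantum state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the capacity of a fully quantum Gel'fand-Pinsker channel is additive when the input and the outputs are classical. The only quantum object is then the channel state, whose purification Alice (the sender) holds non-causally. We show that additivity fails by an unbounded amount. For every prime $q$ and every $\varepsilon>0$ we construct two such channels, each with capacity at most $\varepsilon$, even with feedback and without any secrecy requirement. Their product has capacity and secrecy capacity within $\varepsilon$ of $\log q$, against an Eve who reads both inputs. The channels are finite-dimensional but very large. We also show that, for channels with classical input and outputs, additivity holds if one of the two states is classical or if one of the two capacities is exactly zero.

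## I. Introduction

Gel'fand and Pinsker [1] determined the capacity of a classical channel $p_{Y|XS}$ whose state $S$ is known in advance to Alice. Their formula, $\max\,(I[U;Y]-I[U;S])$, is additive over independent channels. Goldfeld, Cuff and Permuter [2] obtained an achievable secrecy rate for this model in the presence of an eavesdropper.

In the quantum model of Dupuis [3], the state is a quantum register $S$ and Alice holds its purification. Dupuis found the entanglement-assisted capacity. Boche, Cai and Nötzel [4] treated a classical state with a quantum output. Anshu, Hayashi and Warsi [5] studied the fully quantum model without assistance. They extended the rate of [2] to it and showed that the regularization of the Gel'fand-Pinsker formula is achievable.

If Bob's output may be quantum, the capacity in [5] is non-additive for a simple reason. A channel that hands $S$ to Bob has zero capacity, but it enables dense coding over another channel. A channel with classical output cannot deliver entanglement. This leads to our question: *can two Gel'fand-Pinsker channels help each other when only classical symbols enter and leave them?*

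The known results for channels without state suggest that they cannot. The classical capacity of channels with classical output is additive [6] and is not increased by feedback [7]. The secrecy capacity has a single-letter formula when both receivers are classical [8]. The known violations of additivity for such point-to-point channels use a quantum output. This applies to the Holevo information [9], for which unbounded gaps were recently found [10], [11], and to the private information [8]. It also applies to the quantum capacity [12] and the private capacity [13]–[16].

We show that a quantum state is enough. We construct two channels with classical input and outputs whose capacities are arbitrarily small, while the secrecy capacity of their product is arbitrarily large. The statement concerns operational capacities, so the upper bounds have to hold at every block length. To our knowledge, no violation of additivity of the capacity was known for this class of channels.

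Several of our tools come from elsewhere.

- The commuting rows and columns of observables follow the magic square and its generalizations [17], [18].
- The norm estimate is a ping-pong argument in the style of Powers [19]. Collins [20] used norm bounds in a regular representation to violate additivity of the minimum output entropy.
- To pass to finite dimension we use a filter on a finite quotient of a group. Shou and Gorshkov [21] use a damping operator for this purpose, and a related test appears in [11]. Our filter must also nearly commute with the observables of the state, so we take it from a quasicentral approximate unit [22].
- One of our two converse bounds uses the telescoping argument of [1]. The other uses complex interpolation, which was applied to quantum Rényi divergences in [23].

## II. Preliminaries

Logarithms are natural, and $h_{\rm b}$ is the binary entropy. We write $\pi$ for a uniform distribution or a maximally mixed state, and $\tau$ for the normalized trace. The symbol $\mathbb E_i$ denotes a uniform average over $i$. The relative entropy is $\mathrm D$. For distributions we also use
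$$\mathrm D_\alpha(p\|\pi):=\frac1{\alpha-1}\log\sum_y p(y)^\alpha\pi(y)^{1-\alpha}.$$

As in [5], a Gel'fand-Pinsker wiretap channel is a CPTP map $\mathcal N_{AS\to BE}$ together with a pure state $\phi_{S'S}$, where Alice holds $S'$. All these registers are finite-dimensional. In a product $\mathcal N_1\otimes\mathcal N_2$ the two states are independent, and Alice holds both purifications.

**Definition 1.** The channel has *classical terminals* if $A,B,E$ are classical registers $X,Y,Z$. It is then given by one POVM $\{\Lambda_{y,z|x}\}_{y,z}$ on $S$ for each input $x$. Its *state is classical* if all these operators are diagonal in a common eigenbasis of $\phi_S$.

We use the following facts.

**Fact 1** ([5, Theorem 1 and Corollary 1(c)]). Let $\chi_{\rm GP}(\mathcal N):=\sup\,(I[U;B]-I[U;S])$, where the supremum is over states $\rho_{UAS}$ with $U$ classical and $\rho_S=\phi_S$. For every $n$, the rate $\frac1n\chi_{\rm GP}(\mathcal N^{\otimes n})$ is achievable when no secrecy is required.

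**Fact 2** (Gibbs variational principle). For a state $\rho$ and a Hermitian $K$, we have $\mathrm{Tr}\,\rho K\le \mathrm D(\rho\|\pi)+\log\tau(e^K)$.

**Fact 3** (Quasicentral approximate units, [22]). Let $\mathfrak J$ be a closed two-sided ideal of a separable unital C\*-algebra $\mathfrak A$. There is a sequence $e_\nu\in\mathfrak J$ with $0\le e_\nu\le 1$ such that
$$\|(1-e_\nu)x\|\to0\quad(x\in\mathfrak J),\qquad \|e_\nu x-xe_\nu\|\to0\quad(x\in\mathfrak A).$$
Since $\|e_\nu\|\le1$, both limits are uniform on compact sets.

**Fact 4** (Hadamard's three-lines theorem). Let $\Xi$ be entire and bounded on the strip $0\le\mathrm{Re}\,z\le s$. Suppose that $|\Xi|\le1$ on the line $\mathrm{Re}\,z=0$ and $|\Xi|\le B$ on the line $\mathrm{Re}\,z=s$. Then $|\Xi(x)|\le B^{x/s}$ for $x\in[0,s]$.

**Fact 5** (Continuity of conditional entropy, [24]). If $\frac12\|\rho_{YR}-\sigma_{YR}\|_1\le\vartheta\le1$, then
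$$|\mathrm H(Y|R)_\rho-\mathrm H(Y|R)_\sigma|\le2\vartheta\log|Y|+(1+\vartheta)\,h_{\rm b}\!\left(\tfrac{\vartheta}{1+\vartheta}\right).$$

## III. Main result

**Definition 2.** In a code of length $n$, Alice produces $X^n$ by a measurement on $S'^n$ that depends on a uniform message $M$. Bob estimates $M$ from $Y^n$.

- The capacity $C(\mathcal N)$ is the supremum of the rates achievable with vanishing error.
- For the secrecy capacity $C_s(\mathcal N)$ we also require, as in [5], that the purified distance between $\rho_{MZ^n}$ and $\rho_M\otimes\rho_{Z^n}$ vanishes.
- For the feedback capacity $C_f(\mathcal N)$ no secrecy is required. Alice has $S'^n$ from the start, keeps a quantum memory, and learns $Y^{l-1}$ before producing $X_l$.

Thus $C_s\le C\le C_f$.

**Theorem 1.** *Let $q$ be a prime and let $\varepsilon>0$. There are Gel'fand-Pinsker wiretap channels $\mathcal N_1,\mathcal N_2$ with classical terminals, with maximally entangled states $\phi_{S'S}$, and with $Z=X$, such that:*

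*(a) $C_f(\mathcal N_1)\le\varepsilon$ and $C_f(\mathcal N_2)\le\varepsilon$.*

*(b) $\log q-\varepsilon\le C_s(\mathcal N_1\otimes\mathcal N_2)\le C(\mathcal N_1\otimes\mathcal N_2)\le\log q+\varepsilon$.*

*(c) A single use of $\mathcal N_1\otimes\mathcal N_2$ carries one of $q$ messages with error at most $1/q+\varepsilon$, and Eve's output is independent of the message.*

The next theorem shows that both states must be quantum and that $\varepsilon$ cannot be zero. It also shows that both output alphabets must grow as $\varepsilon\to0$. It is proven in Appendix B.

**Theorem 2.** *Let $\mathcal N_1,\mathcal N_2$ have classical terminals.*

*(a) If the state of one of them is classical, then $C(\mathcal N_1\otimes\mathcal N_2)=C(\mathcal N_1)+C(\mathcal N_2)$.*

*(b) If $\vartheta:=|Y_2|\sqrt{2C(\mathcal N_2)}\le1$, then*
$$C(\mathcal N_1\otimes\mathcal N_2)\le C(\mathcal N_1)+4\vartheta\log|Y_2|+2(1+\vartheta)\,h_{\rm b}\!\left(\tfrac{\vartheta}{1+\vartheta}\right).$$
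*In particular, $C(\mathcal N_2)=0$ implies $C(\mathcal N_1\otimes\mathcal N_2)=C(\mathcal N_1)$.*

We now describe the idea behind Theorem 1. For $t\in\{1,2\}$ let $\bar t:=3-t$. The channel $\mathcal N_t$ picks one of $k_t$ measurement settings at random. It outputs this setting together with $d_{\bar t}$ symbols of $\mathbb F_q$. The output looks uniform unless one can predict a certain measurement on the state. There are $k_{\bar t}$ such measurements, and each has an outcome of $d_t$ symbols. The other channel performs exactly these measurements if Alice teleports the purification of the state into it.

It remains to ensure that a channel cannot obtain the same help from its own copies. We find two separate obstructions. The output of $\mathcal N_1$ is too short to supply the predictions if
$$d_2\ll d_1.\tag{1}$$
The channel $\mathcal N_2$ has too many settings if
$$d_1\log k_1\ll d_2\log k_2.\tag{2}$$
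These conditions pull in opposite directions. We meet both by building $\mathcal N_1$ from quartic forms and $\mathcal N_2$ from quadratic forms in many more variables.

One consequence is that switching at random between two almost useless channels can produce a good one.

**Corollary 1.** *Take $\mathcal N_1,\mathcal N_2$ from Theorem 1. Let $\mathcal N$ have input $X_1X_2$ and state $FS_1S_2$, where $F\in\{1,2\}$ is a fair classical coin. Bob receives $F$ and the output of $\mathcal N_F$, and Eve receives the input. Then $C_s(\mathcal N)\ge\frac12(\log q-\varepsilon)$, while the single-letter rate of [5, Theorem 1] for $\mathcal N$ is at most $\varepsilon$.*

*Proof.* Alice and Bob both know the coins. With probability tending to one, they can form $n/2-o(n)$ pairs of uses with different coins and run a code for $\mathcal N_1\otimes\mathcal N_2$ on them.

The rate of [5] is at most $\chi_{\rm GP}(\mathcal N)$. Measuring $F$ does not increase $I[U;FS_1S_2]$. After this measurement,
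$$I[U;FY]-I[U;FS_1S_2]\le I[U;Y|F]-I[U;S_F|F]\le\tfrac12\chi_{\rm GP}(\mathcal N_1)+\tfrac12\chi_{\rm GP}(\mathcal N_2).$$
The right side is at most $\varepsilon$ by Fact 1. ∎

## IV. Channel and code construction in single-shot form

Fix a prime $q$, let $\mathbb F:=\mathbb F_q$, and let $\omega$ be a primitive complex $q$-th root of unity. For an integer $m\ge2$ set
$$(m_1,e_1):=(m^4,2),\qquad(m_2,e_2):=(m^7,1).$$

**The settings:** Let $\mathcal I_t\subset\mathbb F^{m_t}$ contain one nonzero vector from each line through the origin. For $i\in\mathcal I_t$, let $u_i$ be evaluation at $i$, viewed as a linear functional on the forms (homogeneous polynomials) of degree $2e_t$ over $\mathbb F$. Let $\mathcal U_t$ be the span of these functionals, and put $k_t:=|\mathcal I_t|$ and $d_t:=\dim\mathcal U_t$. Square-free monomials are linearly independent as functions. Hence
$$q^{m_t-1}\le k_t\le q^{m_t},\qquad\binom{m_t}{2e_t}\le d_t\le m_t^{2e_t}.\tag{3}$$
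Thus $d_1$ is of order $m^{16}$ and $d_2$ is of order $m^{14}$, in agreement with (1) and (2).

**Two matrix models:** Identify $\mathbb F^{m_t}$ with the field $\mathbb F_{q^{m_t}}$, and let $\mathbb K_0$ be a finite field containing both of these fields. Let $P_t,P_t'$ be forms of degree $e_t$ in $m_t$ variables whose coefficients are independent indeterminates. Let $\mathbb K$ be the field generated over $\mathbb K_0$ by all these indeterminates.

For a column vector $a=(a',a'')^{\mathsf T}\in\mathbb K^2$, define the $2\times2$ matrix $\mathsf n(a):=a\,(a'',-a')$. If $a\ne0$, its kernel and its range are both $\mathbb Ka$. In particular $\mathsf n(a)^2=0$. For $i\in\mathcal I_t$ let
$$a_i:=i^{\,e_t-1}\,(i,\;i^q)^{\mathsf T},\qquad b_i:=(P_t(i),\,P_t'(i))^{\mathsf T}.$$
The map $i\mapsto i^q$ is $\mathbb F$-linear, so the entries of both vectors are forms of degree $e_t$ in the coordinates of $i$. Therefore there are $\mathbb F$-linear maps $\gamma_t,\Gamma_t:\mathcal U_t\to M_2(\mathbb K)$ with
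$$\gamma_t(u_i)=\mathsf n(a_i),\qquad\Gamma_t(u_i)=\mathsf n(b_i).$$
The following lemma is proven in Appendix A.

**Lemma 1.** *For $t=1,2$ the following hold.*

*(i) The vectors $a_i$, $i\in\mathcal I_t$, are nonzero and pairwise non-proportional. The same is true of the $b_i$ and of the $u_i$. The $\mathbb F$-linear map $\gamma_t$ has rank at most $4m_t$.*

*(ii) If $\Gamma_t(u)$ is singular, then $u\in\mathbb Fu_i$ for some $i\in\mathcal I_t$. The map $\Gamma_t$ is injective.*

*(iii) For every invertible $L\in M_2(\mathbb K)$, at most $q^3$ indices $i\in\mathcal I_t$ satisfy $La_i\in\mathbb Kb_j$ for some $j\in\mathcal I_{\bar t}$.*

*(iv) There is a random set $\mathcal B\subset\mathcal I_t$ such that $\{u_i\}_{i\in\mathcal B}$ is always a basis of $\mathcal U_t$, and $\Pr\{i\in\mathcal B\}=d_t/k_t$ for every $i$.*

**The group:** Let $\mathcal R$ be the polynomial ring over $\mathbb K_0$ in the above indeterminates and one further indeterminate $T$. Let $G$ be the countable group of matrices in $\mathrm{GL}_4(\mathcal R)$ that equal the identity modulo $T$.

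Let $u\in\mathcal U_t$ and $w\in\mathcal U_{\bar t}$, where at least one of the two is a multiple of an evaluation functional. Define
$$g_t(u,w):=\mathbb I+T\,\gamma_t(u)\otimes\Gamma_{\bar t}(w),\qquad v_t(u,w):=\big(g_t(u,w),\;g_{\bar t}(w,u)\big).$$
Let $i\in\mathcal I_t$ and $j\in\mathcal I_{\bar t}$. Because $\mathsf n(a)^2=0$, the *row* $w\mapsto v_t(u_i,w)$ and the *column* $u\mapsto v_t(u,u_j)$ are homomorphisms from additive groups into $G\times G$. They share the elements $v_t(u_i,zu_j)=v_t(zu_i,u_j)$, $z\in\mathbb F$.

Let $\mathfrak A$ be the full group C\*-algebra of $G\times G$. An operator inequality in $\mathfrak A$ holds in every unitary representation of $G\times G$. Let $\mathfrak A_S\subset\mathfrak A$ be the C\*-subalgebra generated by $\{1\}\times G$. With $N_t:=q^{d_{\bar t}}$, define
$$\Pi_{i,o}:=\frac1{N_t}\sum_{w\in\mathcal U_{\bar t}}\omega^{-o(w)}\,v_t(u_i,w)\qquad(i\in\mathcal I_t,\ o\in\mathcal U_{\bar t}^*),$$
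$$Q_{j,c}:=\frac1{q^{d_t}}\sum_{u\in\mathcal U_t}\omega^{-c(u)}\,\big(1,\,g_{\bar t}(u_j,u)\big)\qquad(j\in\mathcal I_{\bar t},\ c\in\mathcal U_t^*).$$
For each $i$, the family $\{\Pi_{i,o}\}_o$ is a projective measurement. For each $j$, the family $\{Q_{j,c}\}_c$ is a projective measurement in $\mathfrak A_S$.

Let $\mathfrak m\subset\mathcal R$ be the ideal generated by all indeterminates, including $T$. Let $G_r$ be the image of $G$ in the finite group $\mathrm{GL}_4(\mathcal R/\mathfrak m^r)$. Let $\lambda$ and $\lambda_r$ be the representations of $G$ by left multiplication on $\ell^2(G)$ and $\ell^2(G_r)$.

Every $g\ne1$ has nontrivial image in $G_r$ for all large $r$. By linearity and density, this gives
$$\lim_{r\to\infty}\tau\big((\lambda_r\otimes\lambda_r)(x)\big)=\langle1,1|(\lambda\otimes\lambda)(x)|1,1\rangle\qquad(x\in\mathfrak A).\tag{4}$$

**The channels:** A *filter* is an element $\kappa\in\mathfrak A$ with $0\le\kappa\le1$ and $(\lambda\otimes\lambda)(\kappa)=\mathbb I$. Given a filter $\kappa_t$, define the POVM
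$$\Lambda_{i,o}:=\frac1{k_t}\Big(\kappa_t\Pi_{i,o}\kappa_t+\frac{1-\kappa_t^2}{N_t}\Big).\tag{5}$$
Its outcome is $y=(i,o)$. The setting $i$ is uniform for every input state.

The state register of $\mathcal N_t$ is $S_t=\tilde A_t\tilde S_t$, where both factors are copies of $\ell^2(G_r)$. Each factor is in the state $|\Phi\rangle=|G_r|^{-1/2}\sum_g|g\rangle|g\rangle$ with a primed copy held by Alice. The algebra $\mathfrak A$ acts on $\tilde A_t\tilde S_t$ through $\lambda_r\otimes\lambda_r$, and we omit this representation from the notation.

The input $x$ names one of the $|G_r|^2$ Weyl operators used as corrections in teleportation. The channel applies this operator to $\tilde A_t$ and then measures (5). It gives $y$ to Bob and $x$ to Eve.

By Lemma 1, the map $u\mapsto g_{\bar t}(u_j,u)$ is injective. Hence, for all large $r$,
$$\tau(Q_{j,c})=q^{-d_t}\quad\text{for all }j,c.\tag{6}$$

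**Performance of one channel:** Put
$$\eta_t:=9\sqrt{q^3/k_t},\qquad\delta_t:=\eta_t\log N_t+2/N_t.$$

**Lemma 2.** *Let $t\in\{1,2\}$ and $\beta>0$. There is a filter $\kappa_t$ with the following properties. For every $r$ and every state $\rho$ on $\tilde A_t\tilde S_t$, the outcome distribution $p$ of (5) satisfies:*

*(a) $\mathrm D(p\|\pi)\le\log q+\delta_t$.*

*(b) $e^{(\alpha-1)\mathrm D_\alpha(p\|\pi)}\le q^{\alpha-1}+\eta_tN_t^{\alpha-1}$ for all $\alpha\in(1,2]$.*

*(c) There are real functions $h_j$ on $\mathcal U_t^*$, $j\in\mathcal I_{\bar t}$, which depend on $\rho$ and satisfy $\mathbb E_c\,e^{d_th_j(c)}\le q^{4m_t}$, such that*
$$\mathrm D(p\|\pi)\le\mathrm{Tr}\,\rho_{\tilde S_t}\Theta+\delta_t,\qquad\Theta:=\frac1\beta\log\sum_je^{\beta\mathbf h_j},\qquad\mathbf h_j:=\sum_ch_j(c)Q_{j,c}.\tag{7}$$

We prove this lemma in Section VI. First we give the code for the pair of channels.

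**Encoding:** For $g\in G_r$, let $\dot g$ be its coefficient of $T$. The map $g\mapsto\dot g$ is a homomorphism into the additive group of the finite $\mathbb F$-vector space
$$\mathcal V:=M_4\big(\mathcal R/(T\mathcal R+\mathfrak m^{r-1})\big).$$
For $i\in\mathcal I_1$ and $j\in\mathcal I_2$, it sends $g_1(u_i,u_j)$ to $\sigma_{ij}:=\mathsf n(a_i)\otimes\mathsf n(b_j)$. We take $r$ so large that every $\sigma_{ij}$ is nonzero in $\mathcal V$.

For $\theta\in\mathcal V^*$, define the unitary $U_\theta|g\rangle:=\omega^{-\theta(\dot g)}|g\rangle$. To send $\theta$, Alice applies $U_\theta$ to $\tilde S_2'$. She then teleports $\tilde S_2'$ into $\tilde A_1$ and $\tilde S_1'$ into $\tilde A_2$. The outcomes of her two Bell measurements are the channel inputs $x_1,x_2$.

**Decoding:** From $y_1=(i,o_1)$ and $y_2=(j,o_2)$, Bob computes $o_1(u_j)+o_2(u_i)$.

**Lemma 3.** *Fix two filters $\kappa_1,\kappa_2$. For every $\theta$, the pair $(x_1,x_2)$ is uniform, and so is the pair $(i,j)$. For every $\theta,i,j$,*
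$$\Pr\{o_1(u_j)+o_2(u_i)\ne\theta(\sigma_{ij})\mid i,j\}\le\zeta_r,$$
*where $\zeta_r\to0$ as $r\to\infty$.*

*Proof.* The outcomes of teleportation are uniform whatever state is teleported. After the corrections, the registers to be measured are in the state
$$|\Phi_\theta\rangle=(U_\theta)_{\tilde A_1}\,|\Phi\rangle_{\tilde A_1\tilde S_2}\otimes|\Phi\rangle_{\tilde S_1\tilde A_2}.$$
The operator $v_1(u_i,u_j)\otimes v_2(u_j,u_i)$ applies $g_1(u_i,u_j)$ to both $\tilde A_1$ and $\tilde S_2$. It applies $g_2(u_j,u_i)$ to both $\tilde S_1$ and $\tilde A_2$. The operator $\lambda_r(g)\otimes\lambda_r(g)$ fixes $|\Phi\rangle$, and $\lambda_r(g)U_\theta=\omega^{\theta(\dot g)}U_\theta\lambda_r(g)$. So $|\Phi_\theta\rangle$ is an eigenvector with eigenvalue $\omega^{\theta(\sigma_{ij})}$.

Equivalently, $P|\Phi_\theta\rangle=|\Phi_\theta\rangle$, where $P$ is the sum of $\Pi_{i,o_1}\otimes\Pi_{j,o_2}$ over all pairs with $o_1(u_j)+o_2(u_i)=\theta(\sigma_{ij})$.

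The marginal of $\Phi_\theta$ on each $\tilde A_t\tilde S_t$ is maximally mixed. Therefore
$$\|(\kappa_1\otimes\kappa_2)\Phi_\theta-\Phi_\theta\|\le\sum_t\tau\big((1-\kappa_t)^2\big)^{1/2}=:\zeta_r/2,$$
and this tends to zero by (4). By (5), the conditional probability of equality is at least $\|P(\kappa_1\otimes\kappa_2)\Phi_\theta\|^2\ge1-\zeta_r$. ∎

## V. Asymptotic analysis

### A. Preparation

Fix $t$. In this subsection and in Sections VIII and IX, the subscript of a register numbers the use of the channel $\mathcal N_t$.

An *$n$-round strategy* is the following process. Initially $\tilde S^n$ is maximally mixed and is purified by Alice's memory. In round $l$, she applies to her memory an isometry that depends on $y^{l-1}$ and produces $\tilde A_l$. Then $\tilde A_l\tilde S_l$ is measured by (5), which gives $y_l$.

A feedback code with a fixed message is such a strategy, since we may give Alice the registers $\tilde A^n$ and let her apply the Weyl operators herself. Moreover, $I[M;Y^n]$ is at most the average of $\mathrm D(p_{Y^n|M}\|\pi)$ over the message. By Fano's inequality, a bound on $\frac1n\mathrm D(p_{Y^n}\|\pi)$ for all $n$ and all strategies is therefore a bound on $C_f(\mathcal N_t)$.

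Apply Lemma 2(c) to the state of $\tilde A_l\tilde S_l$ conditioned on $y^{l-1}$. This gives functions $h_{l,j}$ and an operator $\Theta_l$ on $\tilde S_l$, all depending on $y^{l-1}$. On histories of probability zero we take $h_{l,j}=0$. The chain rule gives
$$\mathrm D(p_{Y^n}\|\pi)\le n\delta_t+\sum_{l=1}^n\mathbb E\,\mathrm{Tr}\big[\rho_{\tilde S_l|Y^{l-1}}\Theta_l\big],\tag{8}$$
where $\mathbb E$ is the expectation over $Y^{l-1}$. The next two lemmas bound this sum in different ways. They are proven in Sections VIII and IX.

**Lemma 4.** *Assume (6), and take the filter of Lemma 2 with $\beta=d_t$. Every $n$-round strategy satisfies*
$$\frac1n\mathrm D(p_{Y^n}\|\pi)\le\delta_t+\frac{\log(k_tN_t)+\log k_{\bar t}+4m_t\log q}{d_t}.\tag{9}$$

**Lemma 5.** *Assume (6), let $\alpha\in(1,2]$, and put $s:=\frac{\alpha-1}{2\alpha}$. Take the filter of Lemma 2 with $\beta=sd_t$. Suppose that $\mathrm D_\alpha(p\|\pi)\le\Delta$ for every outcome distribution $p$ of (5). Then every $n$-round strategy satisfies*
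$$\frac1n\mathrm D(p_{Y^n}\|\pi)\le\delta_t+\frac{s^{-1}\log k_{\bar t}+\Delta+4m_t\log q}{d_t}.\tag{10}$$

### B. Proof of Theorem 1

We keep $q$ fixed. We first choose $m$, then the filters, and finally $r$. By (3), $\delta_1$ and $\delta_2$ tend to zero as $m\to\infty$.

For $\mathcal N_1$ we use Lemma 4. The numerator in (9) is $O(m^{14})$, and $d_1$ is of order $m^{16}$. So the right side of (9) is $\varepsilon_1=\delta_1+O(m^{-2})$.

For $\mathcal N_2$ we use Lemma 5 with $\alpha:=1+\frac14m^{-9}$. By (3),
$$\eta_2N_2^{\alpha-1}\le9\,q^{2-m^7/2}\,q^{m^7/4}\le1.$$
Lemma 2(b) thus allows $\Delta=\log q+4m^9\log2$. We also have $s^{-1}\log k_1\le16m^{13}\log q$, and $d_2$ is of order $m^{14}$. So the right side of (10) is $\varepsilon_2=\delta_2+O(m^{-1})$.

Fix $m$ such that $\varepsilon_1,\varepsilon_2\le\varepsilon/2$, and fix the two corresponding filters. Part (a) now holds for all large $r$.

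For the upper bound in (b), fix a message of a code for the product channel. The marginal of $Y_1^n$ comes from a strategy for $\mathcal N_1$. Conditioned on $Y_1^n$ and on the earlier outputs of $\mathcal N_2$, each output of $\mathcal N_2$ is an outcome of (5) on some state. The chain rule and Lemma 2(a) give
$$\mathrm D(p_{Y_1^nY_2^n}\|\pi)\le n\varepsilon_1+n(\log q+\delta_2)\le n(\log q+\varepsilon).$$

For the lower bound, the encoding of Section IV creates a classical memoryless channel from $\theta$ to $(Y_1,Y_2)$. Eve's output does not depend on $\theta$, so every code for this channel is perfectly secret. If $\theta$ is uniform, then $\theta(\sigma_{ij})$ is uniform on $\mathbb F$ for each pair $(i,j)$. When $\zeta_r\le\frac12$, Lemma 3 and Fano's inequality give
$$I[\theta;Y_1Y_2]\ge(1-\zeta_r)\log q-h_{\rm b}(\zeta_r).$$
For large $r$ this is at least $\log q-\varepsilon$, and Shannon's coding theorem completes the proof of (b).

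By averaging, some $\theta_0$ has $\theta_0(\sigma_{ij})=0$ for at most a fraction $1/q$ of the pairs $(i,j)$. Alice encodes $z\in\mathbb F$ as $z\theta_0$. Bob divides $o_1(u_j)+o_2(u_i)$ by $\theta_0(\sigma_{ij})$ whenever the latter is nonzero. The error is at most $1/q+\zeta_r$, which proves (c) for large $r$. ∎

## VI. Proof of Lemma 2

In Sections VI–IX we write $k,d,N,\eta$ for $k_t,d_t,N_t,\eta_t$. The index $i$ runs over $\mathcal I_t$ and $j$ runs over $\mathcal I_{\bar t}$. The proof uses Lemma 6, which is given in the next section.

### A. Test functions

A *test* is a family $f=(f_i)_i$ of real functions on $\mathcal U_{\bar t}^*$. Let $\|f\|:=\max_{i,o}|f_i(o)|$ and $\bar f:=\mathbb E_{i,o}f_i(o)$. Let $\mathcal L\subset\mathcal U_t^*$ be the annihilator of $\ker\gamma_t$. By Lemma 1(i), $|\mathcal L|\le q^{4m_t}$. Define
$$F(f):=\mathbb E_i\sum_of_i(o)\Pi_{i,o},\qquad f_{ij}(z):=\mathbb E_o\big[f_i(o)\,\big|\,o(u_j)=z\big],\qquad\mu(f):=\max_{i,j,z}f_{ij}(z),$$
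$$\varphi_j(c):=\mathbb E_i\,f_{ij}(c(u_i)),\qquad h_j(c):=\max_{c'\in\mathcal L}\varphi_j(c+c').\tag{11}$$

Since $\gamma_t(u_i)\ne0$, the value $c'(u_i)$ is uniform on $\mathbb F$ when $c'$ is uniform on $\mathcal L$. The average of $\varphi_j(c+c')$ over $c'$ is therefore $\bar f$. Hence
$$\bar f\le h_j(c)\le\mu(f).\tag{12}$$

Let $\mathbf h_j$ and $\Theta_f$ be defined from these $h_j$ as in (7). We say that a Hermitian $\Theta\in\mathfrak A_S$ *dominates* $f$ if $\Theta\ge\mathbf h_j$ for all $j$. The scalar $\mu(f)$ dominates $f$ by (12). The element $\Theta_f$ dominates $f$ because the logarithm is operator monotone.

### B. Choice of the filter

Consider two compact families of pairs $(f,\Theta)$:

- the pairs $(f,\mu(f))$ with $\|f\|\le1$;
- the pairs $(f,\Theta_f)$ with $\|f\|\le\log N$.

Let $\mathfrak J$ be the kernel of $\lambda\otimes\lambda$. By Lemma 6, the positive part
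$$W:=\big(F(f)-\Theta-\tfrac89\eta\|f\|\big)_+$$
lies in $\mathfrak J$. By (12), $\Theta':=\Theta-\bar f$ is positive. Within each family, $W$ and $\Theta'^{1/2}$ depend continuously on $f$.

Let $\kappa:=1-e_\nu$, with $e_\nu$ from Fact 3. This is a filter. As $\nu\to\infty$, we have, uniformly over both families,
$$\begin{aligned}\sum_{i,o}f_i(o)\Lambda_{i,o}&=\bar f+\kappa\,(F(f)-\bar f)\,\kappa\\&\overset{a}{\le}\bar f+\kappa\Theta'\kappa+\tfrac89\eta\|f\|+\kappa W\kappa\\&\overset{b}{\le}\bar f+\Theta'^{1/2}\kappa^2\Theta'^{1/2}+\tfrac89\eta\|f\|+o(1)\\&\overset{c}{\le}\Theta+\tfrac89\eta\|f\|+o(1).\end{aligned}$$
Here $a$ follows from the definition of $W$ and $\kappa^2\le1$; $b$ follows from the two limits in Fact 3; and $c$ follows from $\kappa^2\le1$.

We fix a sufficiently large $\nu$. Then the following inequalities hold in $\mathfrak A$:
$$\sum_{i,o}f_i(o)\Lambda_{i,o}\le\mu(f)+\eta\|f\|\quad\text{for every }f,\tag{13}$$
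$$\sum_{i,o}f_i(o)\Lambda_{i,o}\le\Theta_f+\eta\log N\quad\text{whenever }\|f\|\le\log N.\tag{14}$$
Inequality (13) is first obtained for $\|f\|=1$ and then extended by homogeneity.

### C. Entropy bounds

Take the test $f_i(o):=\log\big((N-1)p(o|i)+1/N\big)$. It satisfies $\|f\|\le\log N$ and $\mathbb E_oe^{f_i(o)}=1$. Also
$$\mathrm D(p\|\pi)\le\sum_{i,o}p(i,o)f_i(o)+\log\frac N{N-1}\le\sum_{i,o}p(i,o)f_i(o)+\frac2N.$$
Jensen's inequality gives $\mathbb E_ze^{f_{ij}(z)}\le1$, so $\mu(f)\le\log q$. Now (13) gives (a), and (14) gives (7).

To finish (c), we use the random basis of Lemma 1(iv), as in Shearer's inequality:
$$\mathbb E_c\,e^{d\varphi_j(c)}=\mathbb E_c\exp\Big(\mathbb E_{\mathcal B}\sum_{i\in\mathcal B}f_{ij}(c(u_i))\Big)\overset a\le\mathbb E_{\mathcal B}\,\mathbb E_c\prod_{i\in\mathcal B}e^{f_{ij}(c(u_i))}\overset b\le1.$$
Here $a$ is Jensen's inequality, and $b$ holds because the values $c(u_i)$, $i\in\mathcal B$, are independent and uniform. Bounding the maximum in (11) by a sum gives $\mathbb E_ce^{dh_j(c)}\le|\mathcal L|\le q^{4m_t}$.

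For (b), take $f_i(o):=(Np(o|i))^{\alpha-1}$. Its expectation under $p$ is $e^{(\alpha-1)\mathrm D_\alpha(p\|\pi)}$, and $\|f\|\le N^{\alpha-1}$. The function $x^{\alpha-1}$ is concave, so
$$f_{ij}(z)\le\big(q\Pr\{o(u_j)=z\mid i\}\big)^{\alpha-1}\le q^{\alpha-1}.$$
Now (b) follows from (13). ∎

## VII. An operator inequality in the regular representation

The next lemma says that, in the regular representation, a state can bias many rows only through the columns.

**Lemma 6.** *If $\Theta$ dominates the test $f$, then*
$$(\lambda\otimes\lambda)\big(F(f)-\Theta\big)\le8\sqrt{q^3/k}\;\|f\|.$$

*Proof.* All operators in this proof act on $\ell^2(G)\otimes\ell^2(G)$. By scaling, we may assume $\|f\|=1$. Subtract from each $f_i$ its mean. This lowers $F(f)$ and every $\mathbf h_j$ by $\bar f$, and we lower $\Theta$ by the same amount. Now each $f_i$ has mean zero and $|f_i|\le2$. By (12), $\Theta\ge0$.

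Write $f_i(o)=\sum_{w\ne0}\hat f_i(w)\omega^{o(w)}$, and put
$$F_i:=\sum_{w\ne0}\hat f_i(w)\,v_t(u_i,w)=\sum_of_i(o)\Pi_{i,o},$$
$$F_{ij}:=\sum_{z\ne0}\hat f_i(zu_j)\,v_t(u_i,zu_j)=\sum_of_{ij}(o(u_j))\,\Pi_{i,o}.$$
Both operators have norm at most $2$, and $F(f)=\mathbb E_iF_i$.

*Leading coefficients.* The first column of $g\in G$ is a nonzero polynomial in $T$ with coefficients in $\mathbb K^2\otimes\mathbb K^2$. Let $\xi(g)$ be its leading coefficient. Define $L_g\in M_2(\mathbb K)$ by
$$(\mathsf n(a)\otimes\mathbb I)\,\xi(g)=a\otimes L_ga\qquad(a\in\mathbb K^2).$$
The rank of $L_g$ equals the tensor rank of $\xi(g)$. For $a\ne0$, we have $L_ga=0$ exactly when $\xi(g)\in a\otimes\mathbb K^2$. Define the sets
$$\mathsf R_i:=\{g:\xi(g)\in a_i\otimes\mathbb K^2\},\qquad\mathsf C_j:=\{g:\xi(g)\in\mathbb K^2\otimes b_j\},$$
$$\mathsf E_i:=\mathsf R_i\cup\{g:L_g\text{ is invertible and }L_ga_i\in\mathbb Kb_j\text{ for some }j\}.$$
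We use the same symbols for the corresponding projections on the first factor $\ell^2(G)$.

By Lemma 1(i), the sets $\mathsf C_j$ are disjoint. If $L_g$ has rank one, then $g$ lies in at most one $\mathsf E_i$, again by Lemma 1(i). If $L_g$ is invertible, then $g$ lies in at most $q^3$ of them, by Lemma 1(iii). Hence
$$\sum_j\mathsf C_j\le\mathbb I,\qquad\sum_i\mathsf E_i\le q^3\,\mathbb I.\tag{15}$$

*Moves along a row.* Suppose that $w\ne0$ and that both $g$ and $g':=g_t(u_i,w)g$ lie outside $\mathsf E_i$. We claim that $w\in\mathbb Fu_j$ for some $j$, and that $g,g'\in\mathsf C_j$.

Since $g\notin\mathsf R_i$, we have $L_ga_i\ne0$. If $\Gamma_{\bar t}(w)L_ga_i$ were nonzero, multiplication by $g_t(u_i,w)$ would raise the degree in $T$. We would then have $\xi(g')=a_i\otimes\Gamma_{\bar t}(w)L_ga_i$, contradicting $g'\notin\mathsf R_i$.

So $\Gamma_{\bar t}(w)$ is singular, and Lemma 1(ii) gives $w\in\mathbb Fu_j$. The kernel of $\Gamma_{\bar t}(w)$ is then $\mathbb Kb_j$, so $L_ga_i\in\mathbb Kb_j$. As $g\notin\mathsf E_i$, the map $L_g$ has rank one. Its range is thus $\mathbb Kb_j$, which means $g\in\mathsf C_j$. The same argument with $-w$ gives $g'\in\mathsf C_j$, and the claim is proven.

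Let $J_i:=F_i-\sum_j\mathsf C_jF_{ij}\mathsf C_j$. The claim shows that $(\mathbb I-\mathsf E_i)J_i(\mathbb I-\mathsf E_i)=0$. Also $\|J_i\|\le4$. For a unit vector $\psi$, the Cauchy-Schwarz inequality and (15) give
$$|\mathbb E_i\langle\psi|J_i|\psi\rangle|\le8\,\mathbb E_i\|\mathsf E_i\psi\|\le8\sqrt{q^3/k}.\tag{16}$$

*The columns.* Let $Q'_{j,c'}$ be the spectral projections of the representation $u\mapsto\lambda(g_t(u,u_j))$ of $\mathcal U_t$. This representation is trivial on $\ker\gamma_t$, so only $c'\in\mathcal L$ occur. Therefore
$$v_t(u_i,zu_j)=v_t(zu_i,u_j)=\sum_{c'\in\mathcal L}\sum_c\omega^{z(c+c')(u_i)}\,Q'_{j,c'}\otimes Q_{j,c}.$$
It follows that
$$\mathbb E_iF_{ij}=\sum_{c'\in\mathcal L}\sum_c\varphi_j(c+c')\,Q'_{j,c'}\otimes Q_{j,c}\le\mathbb I\otimes\mathbf h_j\le\mathbb I\otimes\Theta.$$
By (15) and $\Theta\ge0$,
$$\sum_j\mathsf C_j(\mathbb E_iF_{ij})\mathsf C_j\le\sum_j\mathsf C_j\otimes\Theta\le\mathbb I\otimes\Theta.$$
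Together with (16), this proves the lemma. ∎

## VIII. Converse bound from the length of the output

We now prove Lemma 4. Since $\beta=d$, equation (6) and Lemma 2(c) give $\tau(e^{d\Theta_l})\le k_{\bar t}\,q^{4m_t}$. The register $\tilde S_l$ is maximally mixed before conditioning. Fact 2 therefore gives
$$d\;\mathbb E\,\mathrm{Tr}\big[\rho_{\tilde S_l|Y^{l-1}}\Theta_l\big]\le I[\tilde S_l;Y^{l-1}]+\log k_{\bar t}+4m_t\log q.\tag{17}$$

Let $\Omega_l:=\mathrm D(\rho_{Y^l\tilde S_{l+1}^n}\|\pi)$. Then $\Omega_0=0$ and $\Omega_n\ge0$. Round $l$ does not change the marginal on $Y^{l-1}\tilde S_{l+1}^n$. Hence
$$\begin{aligned}\Omega_l-\Omega_{l-1}&=\log(kN)-\mathrm H(Y_l|Y^{l-1}\tilde S_{l+1}^n)-I[\tilde S_l;Y^{l-1}\tilde S_{l+1}^n]\\&\le\log(kN)-I[\tilde S_l;Y^{l-1}].\end{aligned}$$
The inequality uses data processing and the fact that $Y_l$ is classical. Summing over $l$ gives $\sum_lI[\tilde S_l;Y^{l-1}]\le n\log(kN)$. With (8) and (17), this proves (9). ∎

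## IX. Converse bound from the number of settings

We now prove Lemma 5. If the relevant measurement $j_l$ on each $\tilde S_l$ were fixed in advance, we could treat its outcome as a classical state. The difficulty is that $j_l$ may depend on the earlier outputs. Interpolation removes this dependence, at a cost of $s^{-1}\log k_{\bar t}$ per round.

**Interpolation:** Let $\psi$ be the initial vector of the strategy, and let $V_l=V_l(y^{l-1})$ be Alice's isometries. Let $O_l=O_l(y^{l-1})$ be operators on $\tilde S_l$. Starting from $\psi$, define
$$\psi_{y^l}:=\Lambda_{y_l}^{1/2}\,O_l\,V_l\,\psi_{y^{l-1}},\qquad\Psi[O_1,\dots,O_n]:=\bigoplus_{y^n}\psi_{y^n},$$
where $\Lambda_{y_l}$ acts on $\tilde A_l\tilde S_l$. The vector $\Psi$ is linear in each family $O_l$. It is a unit vector if all the $O_l$ are unitary.

Put $K_l:=d\,\Theta_l$ and
$$\Xi(z):=\big\langle\Psi[\mathbb I,\dots,\mathbb I],\ \Psi[e^{zK_1},\dots,e^{zK_n}]\big\rangle.$$
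This function is entire and bounded on vertical strips. We have $\Xi(0)=1$, and $|\Xi|\le1$ on the imaginary axis. In the $l$-th term of the derivative at zero, all operations after $K_l$ form an isometry. Hence
$$\Xi'(0)=\sum_l\mathbb E\,\mathrm{Tr}\big[\rho_{\tilde S_l|Y^{l-1}}K_l\big].$$
Suppose that $|\Xi|\le B$ on the line $\mathrm{Re}\,z=s$. Fact 4 gives $\mathrm{Re}\,\Xi(x)\le B^{x/s}$ for $x\in[0,s]$, with equality at $x=0$. Therefore
$$\Xi'(0)\le s^{-1}\log B.\tag{18}$$

Let $\mathrm{Re}\,z=s$. Since $\beta=sd$, the definition (7) gives
$$e^{zK_l}=\sum_je^{(z-s)K_l}\,e^{sd\,\mathbf h_{l,j}},$$
where $e^{(z-s)K_l}$ is unitary. So $\Psi[e^{zK_1},\dots,e^{zK_n}]$ is a sum of $k_{\bar t}^{\,n}$ vectors. They are indexed by sequences $(j_1,\dots,j_n)$ that do not depend on the outputs.

**One fixed sequence:** Fix such a sequence, and take $O_l=e^{(z-s)K_l}e^{sd\,\mathbf h_{l,j_l}}$. Define
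$$w_l(y^l;c_{l+1}^n):=\Big\|\bigotimes_{l'>l}Q_{j_{l'},c_{l'}}\;\psi_{y^l}\Big\|^2,\qquad\Omega_l:=\sum_{y^l}\|w_l(y^l;\cdot)\|_\alpha.$$
Here $Q_{j_{l'},c_{l'}}$ acts on $\tilde S_{l'}$, and $\|\cdot\|_\alpha$ is the $\ell_\alpha$ norm over the strings $c_{l+1}^n$. Note that $2s=1-1/\alpha$. By (6),
$$\Omega_0=q^{-2sdn},\qquad\Omega_n=\|\Psi[O_1,\dots,O_n]\|^2.$$

Fix $y^{l-1}$ and write $\mathbf c=c_{l+1}^n$. We use $\sum_y\Lambda_y=\mathbb I$ and the fact that $V_l$ does not act on $\tilde S^n$. These give
$$w'(\mathbf c):=\sum_{y_l}w_l(y^l;\mathbf c)=\sum_{c_l}e^{2sd\,h_{l,j_l}(c_l)}\,w_{l-1}(y^{l-1};c_l,\mathbf c).$$
Hölder's inequality with exponents $1/(2s)$ and $\alpha$, together with Lemma 2(c), yields
$$\|w'\|_\alpha\le q^{2s(d+4m_t)}\,\|w_{l-1}(y^{l-1};\cdot)\|_\alpha.\tag{19}$$

Next, $w_l(y^l;\mathbf c)=w'(\mathbf c)\,p_{\mathbf c}(y_l)$. Here $p_{\mathbf c}$ is the outcome distribution of (5) on the normalization of the vector $\bigotimes_{l'>l}Q_{j_{l'},c_{l'}}O_lV_l\psi_{y^{l-1}}$. Terms with $w'(\mathbf c)=0$ are omitted. Therefore
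$$\begin{aligned}\sum_{y_l}\|w_l(y^l;\cdot)\|_\alpha&=\sum_y\pi(y)\Big(\sum_{\mathbf c}w'(\mathbf c)^\alpha\,\frac{p_{\mathbf c}(y)^\alpha}{\pi(y)^\alpha}\Big)^{1/\alpha}\\&\overset a\le\Big(\sum_{\mathbf c}w'(\mathbf c)^\alpha\,e^{(\alpha-1)\mathrm D_\alpha(p_{\mathbf c}\|\pi)}\Big)^{1/\alpha}\overset b\le e^{2s\Delta}\,\|w'\|_\alpha.\end{aligned}\tag{20}$$
Here $a$ follows from the concavity of $x^{1/\alpha}$, and $b$ follows from the assumption of the lemma.

By (19) and (20), $\Omega_l\le(q^{d+4m_t}e^\Delta)^{2s}\,\Omega_{l-1}$. Hence $\|\Psi[O_1,\dots,O_n]\|\le(q^{4m_t}e^\Delta)^{sn}$.

Summing over the sequences, we may take $B=k_{\bar t}^{\,n}(q^{4m_t}e^\Delta)^{sn}$. Then (18) gives
$$d\sum_l\mathbb E\,\mathrm{Tr}\big[\rho_{\tilde S_l|Y^{l-1}}\Theta_l\big]\le n\big(s^{-1}\log k_{\bar t}+4m_t\log q+\Delta\big).$$
With (8), this proves (10). ∎

## X. Discussion

We have shown that the capacity of Gel'fand-Pinsker channels with classical terminals and a quantum state is not additive, and that the violation is unbounded. Bob never holds a quantum system. The gain comes from Alice's ability to measure the two purifications jointly. By Theorem 2, it disappears when either state is classical.

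The proof rests on two features of the construction. First, the rows of each channel are the columns of the other, so each channel performs the measurement that makes the other's output informative. Second, the two channels are prevented from helping themselves by different constraints, (1) and (2), and both constraints can hold at once.

The construction is an existence result. The output alphabets are explicit, but Fact 3 and the limit (4) give no bound on the dimension of the state. The joint capacity is also much smaller than the logarithm of either output alphabet size. We do not know how small a non-additive pair can be. Finally, our channels use entanglement between Alice and the channel, so Theorem 1 makes no claim about the classical capacity of quantum channels without state.

## References

[1] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

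[2] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Wiretap channels with random states non-causally available at the encoder," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[3] F. Dupuis, "Coding for quantum channels with side information at the transmitter," arXiv:0805.3352.

[4] H. Boche, N. Cai, and J. Nötzel, "The classical-quantum channel with random state parameters known to the sender," arXiv:1506.06479.

[5] A. Anshu, M. Hayashi, and N. A. Warsi, "Secure communication over fully quantum Gel'fand-Pinsker wiretap channel," arXiv:1801.00940.

[6] P. W. Shor, "Additivity of the classical capacity of entanglement-breaking quantum channels," *J. Math. Phys.*, vol. 43, 2002.

[7] G. Bowen and R. Nagarajan, "On feedback and the classical capacity of a noisy quantum channel," arXiv:quant-ph/0305176.

[8] A. Tikku, M. Berta, and J. M. Renes, "Non-additivity in classical-quantum wiretap channels," arXiv:2002.06580.

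[9] M. B. Hastings, "Superadditivity of communication capacity using entangled inputs," *Nature Physics*, vol. 5, 2009.

[10] J. Wang, "Unbounded Holevo additivity gaps in finite dimensions," arXiv:2609.18222.

[11] H.-C. Cheng, B. Lovitz, and P. Wu, "Explicit channels with unbounded gains in classical communication using entangled inputs," arXiv:2609.26743.

[12] G. Smith and J. Yard, "Quantum communication with zero-capacity channels," *Science*, vol. 321, 2008.

[13] K. Li, A. Winter, X. Zou, and G. Guo, "Private capacity of quantum channels is not additive," *Phys. Rev. Lett.*, vol. 103, 2009.

[14] G. Smith and J. A. Smolin, "Extensive nonadditivity of privacy," *Phys. Rev. Lett.*, vol. 103, 2009.

[15] C. Zhu and X. Wang, "Private communication via zero-private-capacity quantum channels," arXiv:2609.10520.

[16] Uthirakalyani G, P. Halder, and D. Elkouss, "Private communication from Pauli channels with no privacy," arXiv:2609.20133.

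[17] N. D. Mermin, "Simple unified form for the major no-hidden-variables theorems," *Phys. Rev. Lett.*, vol. 65, 1990.

[18] R. Cleve, L. Liu, and W. Slofstra, "Perfect commuting-operator strategies for linear system games," *J. Math. Phys.*, vol. 58, 2017.

[19] R. T. Powers, "Simplicity of the C\*-algebra associated with the free group on two generators," *Duke Math. J.*, vol. 42, 1975.

[20] B. Collins, "Haagerup's inequality and additivity violation of the minimum output entropy," *Houston J. Math.*, vol. 44, 2018.

[21] L. Shou and A. V. Gorshkov, "A constructive violation of additivity of minimum output von Neumann entropy," arXiv:2609.23946.

[22] W. Arveson, "Notes on extensions of C\*-algebras," *Duke Math. J.*, vol. 44, 1977.

[23] S. Beigi, "Sandwiched Rényi divergence satisfies data processing inequality," *J. Math. Phys.*, vol. 54, 2013.

[24] A. Winter, "Tight uniform continuity bounds for quantum entropies," *Commun. Math. Phys.*, vol. 347, 2016.

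[25] D. Leung and G. Smith, "Continuity of quantum channel capacities," *Commun. Math. Phys.*, vol. 292, 2009.

## Appendix A: Proof of Lemma 1

**Step 1: Proof of (i).** The vectors $a_i$ are nonzero. Two of them, $a_i$ and $a_{i'}$, are proportional exactly when $(i/i')^{q-1}=1$. This means $i/i'\in\mathbb F$, so $i=i'$. Since $\gamma_t(u_i)$ has range $\mathbb Ka_i$, the $u_i$ are also nonzero and pairwise non-proportional. The range of $\gamma_t$ lies in $M_2(\mathbb F_{q^{m_t}})$, which has dimension $4m_t$ over $\mathbb F$.

Let $\nu_i$ be evaluation at $i$ on forms of degree $e_t$. We make the following observation. If some of the $\nu_i$ are linearly independent, then the entries of the corresponding $b_i$ are linearly independent linear forms in the indeterminates. They are therefore algebraically independent over $\mathbb K_0$.

Any two of the $\nu_i$ are linearly independent, as one sees by evaluating powers of linear forms. This proves the claim about the $b_i$.

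**Step 2: Proof of (ii).** Let $u\ne0$. The symmetric bilinear form $\mathsf B(P,P'):=u(PP')$ on forms of degree $e_t$ is nonzero. After extending scalars,
$$\det\Gamma_t(u)=\mathsf B(P_t,P_t)\,\mathsf B(P_t',P_t')-\mathsf B(P_t,P_t')^2.$$
Suppose that this polynomial is zero. Then $\mathsf B(P,P)\mathsf B(P',P')=\mathsf B(P,P')^2$ for all forms $P,P'$ over $\mathbb F$.

This identity shows that some $P_0$ has $\mathsf B(P_0,P_0)\ne0$. It also shows that $\mathsf B$ vanishes on the orthogonal complement of $P_0$. Hence $u(PP')=z\,\nu(P)\nu(P')$ for a nonzero $z\in\mathbb F$ and a nonzero functional $\nu$.

If $e_t=1$, then $\nu$ is an evaluation. If $e_t=2$, then
$$\nu(x_ax_b)\,\nu(x_cx_d)=\nu(x_ax_d)\,\nu(x_cx_b)$$
for all coordinates $a,b,c,d$. So the symmetric matrix $(\nu(x_ax_b))_{a,b}$ has rank one, and $\nu$ is a multiple of an evaluation.

In both cases $u\in\mathbb Fu_i$ for some $i$. Injectivity follows because $\Gamma_t(u_i)\ne0$.

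**Step 3: Proof of (iii).** Suppose that more than $q^3$ indices $i$ satisfy $La_i\in\mathbb Kb_{j(i)}$. By (i), the indices $j(i)$ are distinct. So the functionals $\nu_{j(i)}$ do not fit in a three-dimensional space over $\mathbb F$, and four of them are linearly independent.

By the observation in Step 1, the cross-ratio of the four corresponding lines $\mathbb Kb_{j(i)}$ is not in $\mathbb K_0$. The cross-ratio of the four lines $\mathbb Ka_i$ is in $\mathbb K_0$. This is a contradiction, since $L$ preserves cross-ratios.

**Step 4: Proof of (iv).** The group $\mathrm{GL}_{m_t}(\mathbb F)$ acts linearly on $\mathcal U_t$ and permutes the lines $\mathbb Fu_i$ transitively. Choose a basis of $\mathcal U_t$ among the $u_i$, and move its lines by a uniformly random group element. ∎

## Appendix B: Proof of Theorem 2

**Step 1: A common bound.** Take a code of length $n$ for $\mathcal N_1\otimes\mathcal N_2$. Write $\mathbf S_t$ and $\mathbf Y_t$ for the $n$ states and the $n$ outputs of $\mathcal N_t$. After encoding, $M$, $\mathbf S_1$ and $\mathbf S_2$ are in a product state.

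If only the channels $\mathcal N_2$ have acted, the independence of $M$ and $\mathbf S_1$ gives
$$I[M\mathbf S_1;\mathbf Y_2]=I[M;\mathbf Y_2]+I[M\mathbf Y_2;\mathbf S_1].$$
Therefore
$$\begin{aligned}I[M;\mathbf Y_1\mathbf Y_2]&\le I[M\mathbf Y_2;\mathbf Y_1]+I[M;\mathbf Y_2]\\&=\big(I[M\mathbf Y_2;\mathbf Y_1]-I[M\mathbf Y_2;\mathbf S_1]\big)+I[M\mathbf S_1;\mathbf Y_2]\\&\le nC(\mathcal N_1)+I[M\mathbf S_1;\mathbf Y_2].\end{aligned}\tag{21}$$
The last step is Fact 1 with the classical variable $U=M\mathbf Y_2$.

**Step 2: Proof of (a).** We may assume that the state of $\mathcal N_1$ is classical. Measuring $\mathbf S_1$ in the common eigenbasis changes neither its marginal nor the outputs. So we may apply (21) with $\mathbf S_1$ classical.

Then $U=M\mathbf S_1$ is classical and independent of $\mathbf S_2$. Fact 1 gives $I[M\mathbf S_1;\mathbf Y_2]\le nC(\mathcal N_2)$. Fano's inequality now gives the upper bound, and separate coding over the two channels attains it.

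**Step 3: Replacing one input.** Consider two states $\rho_{X_2S_2}$ that both have the prescribed marginal on $S_2$. Let $p$ and $p'$ be their output distributions. Choose between the two states with a fair coin $U$. Fact 1 and Pinsker's inequality give
$$|p(y)-p'(y)|\le\sqrt{2C(\mathcal N_2)}\quad\text{for every }y.\tag{22}$$

Now let $\rho_{RX_2S_2}$ have the prescribed marginal on $S_2$, where $R$ is any register. Let $\tilde Y$ be the output obtained when the input is replaced by a fixed symbol $x_0$. Let $\rho_R^y$ and $\tilde\rho_R^y$ be the subnormalized states of $R$ for the events $Y=y$ and $\tilde Y=y$.

Given $0\le O\le\mathbb I$ on $R$, compare two ways of choosing the input. The first measures $\{O,\mathbb I-O\}$, keeps the input on the outcome $O$, and otherwise uses $x_0$. The second always uses $x_0$. Then (22) gives
$$|\mathrm{Tr}\,O(\rho_R^y-\tilde\rho_R^y)|\le\sqrt{2C(\mathcal N_2)}.$$
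Hence $\frac12\|\rho_{RY}-\rho_{R\tilde Y}\|_1\le\vartheta$.

**Step 4: Proof of (b).** Replace the $n$ inputs of $\mathcal N_2$ by $x_0$ one at a time, as in the telescoping argument of [25]. At each step, let $Y$ be the affected output and let $W$ be the other current outputs of $\mathcal N_2$. The only term of $I[M\mathbf S_1;\mathbf Y_2]$ that changes is
$$I[M\mathbf S_1;Y|W]=\mathrm H(Y|W)-\mathrm H(Y|WM\mathbf S_1).$$
Apply Step 3 with $R=WM\mathbf S_1$, and then Fact 5 to each of the two entropies. The change is at most
$$4\vartheta\log|Y_2|+2(1+\vartheta)\,h_{\rm b}\!\left(\tfrac\vartheta{1+\vartheta}\right).$$
After all $n$ replacements, the outputs come from a fixed measurement on $\mathbf S_2$, so they are independent of $M\mathbf S_1$. Thus $I[M\mathbf S_1;\mathbf Y_2]$ is at most $n$ times the above quantity. Inequality (21) and Fano's inequality complete the proof. ∎
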